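# The best–worst method with ratio bounds on the weights: closed-form solutions and their limits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Incomplete weight information; Analytical solutions; Solvability by radicals

**Abstract.** The nonlinear best–worst method (BWM) has a closed-form solution when the two comparison vectors are its only input. A decision-maker often also states rankings or other conditions that the weights must satisfy, and the known formulas then no longer apply. This study determines how far a closed form can be retained. First, for any number of criteria and any feasible system of ratio bounds $w_i\ge r_{ij}w_j$, we give explicit formulas for the optimal value, the optimal set and the interval weights. Second, we prove that this model has a unique lexicographically optimal solution, which needs square roots nested at most two deep. Third, we prove a converse for all types of statement that are semialgebraic and equal to the closure of their interior. With real-valued judgments, such a type can be added to ratio bounds without losing solvability by radicals if and only if it is a finite disjunction of systems of ratio bounds. Finally, we give examples, including one on the 1–9 scale in which a single bound on one weight rules out a solution by radicals.

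## 1. Introduction

Most methods of multi-criteria decision-making need weights that reflect the views of a decision-maker (DM). The best–worst method (BWM) of Rezaei [1] elicits them from $2n-3$ comparisons with two reference criteria, the best and the worst. Its original, nonlinear model minimizes the largest difference between a judgment and the corresponding ratio of weights. This model can have many optimal solutions, which led to interval weights and to a linear substitute [2].

Wu, Liu, Zhou, Qin and Rezaei [3] solved the nonlinear model analytically. Their main result, Theorem 3, gives the optimal value and the optimal set, from which they derive interval weights and a unique solution. Ratandhara and Kumar [4] showed that these formulas depend on the 1–9 scale, and extended them to arbitrary scales and to ties among best or worst criteria. These two studies are the closest to ours.

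The comparison vectors are often not all that is known. Common forms of prior information are rankings, rankings with multiples, gaps between weights, bounds on weights and rankings of differences [5], as well as statements on the possible ranks of a criterion [6]. Moreover, weights derived from best–worst comparisons can contradict the DM's ordinal preferences [7,8], so there is reason to impose those preferences as constraints.

Two results for general comparison matrices are relevant. Anholcer and Fülöp [9] reduced the minimization of the largest absolute error to a cycle condition in a network. They solve it by numerical root finding and select a unique solution by repeated optimization. Krivulin [10] obtained algebraic solutions under ratio bounds for the logarithmic error, which is a different objective. We use the cycle condition and the repeated optimization of [9], and the treatment of ratio bounds by path products found in [10,11]. The use of Galois theory to exclude closed forms in optimization is known from Bajaj [12].

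This leaves two research issues: whether the analytical solution of the nonlinear BWM survives prior information, and for exactly which information it does. Our contributions are as follows.

- We extend the main theorem of [3] and its interval weights to every feasible system of ratio bounds, on any scale and with a separate tolerance for each judgment (Theorems 1 and 2).
- For equal tolerances, we obtain a unique lexicographic solution. Its best-to-worst ratio has degree at most two over the data, and each other ratio to the worst criterion needs at most one further square root (Theorem 3).
- We classify all semialgebraic types of statement that equal the closure of their interior. Used together with ratio bounds and real-valued judgments, a type either is a finite disjunction of systems of ratio bounds, and one square root gives the optimal value, or it admits no general solution by radicals (Theorem 4).

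Section 2 reviews the BWM and introduces the constrained model. Section 3 develops the analytical framework. Section 4 contains examples and a comparison with existing models, and Section 5 concludes.

## 2. Best–worst method

### 2.1. The nonlinear model and its analytical solution

The DM selects a best criterion $B$ and a worst criterion $W\ne B$ among $1,\dots,n$, and supplies positive vectors $A_B=(a_{B1},\dots,a_{Bn})$ and $A_W=(a_{1W},\dots,a_{nW})$, with $a_{BB}=a_{WW}=1$. The judgments are indexed by

$$E=\{(B,j):j\ne B\}\cup\{(j,W):j\ne W\}.$$

For a positive weight vector $w$, write $\tilde a_{ij}=w_i/w_j$. We call $\tilde a_e-a_e$ the *residual* of judgment $e$, and its absolute value the *deviation*. The nonlinear BWM is

$$\min\ \max_{e\in E}|\tilde a_e-a_e|\quad\text{s.t.}\quad w>0,\ \ \sum_jw_j=1. \tag{1}$$

Define

$$\varphi(x,y)=\frac{x+y+1-\sqrt{(x+y+1)^2-4(xy-a_{BW})}}{2}.$$

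According to [3,4], the optimal value of (1) is either $|\varphi(a_{Bj},a_{jW})|$ for one criterion $j$, or $(a_{Bj}a_{jW}-a_{Bk}a_{kW})/(a_{Bj}+a_{jW}+a_{Bk}+a_{kW})$ for two criteria $j,k$. The optimal $\tilde a_{BW}$ is unique, and the other criteria vary independently over intervals. These properties can all fail under prior information (Examples 1 and 2).

### 2.2. Ratio bounds

**Definition 1.** Given numbers $r_{ij}\ge0$ for $i\ne j$, the inequalities $w_i\ge r_{ij}w_j$ are *ratio bounds*. The set $K$ of their positive solutions is a *ratio cone*.

The value $r_{ij}=0$ imposes nothing. Ratio bounds express rankings, ties, intervals for ratios, and the conditions $w_W\le w_j\le w_B$ used in the reformulation of [3].

Give arc $(i,j)$ the value $r_{ij}$. Let $\rho_{ij}$ be the largest product of arc values along a simple path from $i$ to $j$, with $\rho_{ii}=1$. The following fact is classical [11].

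**Lemma 1.** *The cone $K$ is nonempty if and only if every cycle has product at most 1. In that case $\rho_{ij}$ bounds the product along every walk from $i$ to $j$, and $\rho_{ij}=\inf_{w\in K}w_i/w_j$. Each column of $(\rho_{ij})$ is a limit of vectors in $K$.*

**Proof.** Multiplying the bounds along cycles and paths gives necessity and $w_i\ge\rho_{ij}w_j$. Conversely, if no cycle product exceeds 1, deleting cycles from a walk does not reduce its product. Hence $\rho_{ij}\ge r_{ik}\rho_{kj}$, so each column is a nonnegative solution. Positive combinations of all the columns lie in $K$ and can approach any one column. □

From now on $K\neq\emptyset$. The constrained BWM is

$$\min\ \xi\quad\text{s.t.}\quad |\tilde a_e-a_e|\le\delta_e\xi\ \ (e\in E),\qquad w\in K,\qquad \sum_jw_j=1,\qquad \xi\ge0. \tag{2}$$

Here the $\delta_e\ge0$ are given tolerances, and we put $\delta_{BB}=\delta_{WW}=0$. The *standard model* has $\delta_e=1$ for all $e\in E$ and is always feasible.

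## 3. An analytical framework for the constrained best–worst method

### 3.1. An equivalent system of tests

For $\xi\ge0$, put $a_e^-=\max\{a_e-\delta_e\xi,0\}$ and $a_e^+=a_e+\delta_e\xi$. The judgment constraints in (2) are the ratio bounds $w_i\ge\ell_{ij}w_j$, where

$$\ell_{Bj}=a_{Bj}^-,\qquad \ell_{jB}=1/a_{Bj}^+,\qquad \ell_{jW}=a_{jW}^-,\qquad \ell_{Wj}=1/a_{jW}^+,$$

and all other $\ell_{ij}$ are zero. For reference criteria $h,h'\in\{B,W\}$, define

$$p_{hj}=\max_i\ell_{hi}\rho_{ij},\qquad q_{ih}=\max_j\rho_{ij}\ell_{jh},\qquad m_{hh'}=\max_{i,j}\ell_{hi}\rho_{ij}\ell_{jh'}. \tag{3}$$

**Definition 2.** A *test* is a tuple $(c;e_1,e_2;e_3,e_4)$ of one of the forms

$$(\rho_{ij};Bi,WW;Bj,WW),\qquad(\rho_{ij};BB,jW;BB,iW),\qquad(\rho_{ij}\rho_{kl};Bi,jW;Bl,kW),$$

where $i,j,k,l\in\{1,\dots,n\}$. It is *passed at $\xi$* if

$$c\,a_{e_1}^-a_{e_2}^-\le a_{e_3}^+a_{e_4}^+. \tag{4}$$

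**Proposition 1.** *Model (2) has a feasible weight vector at level $\xi$ if and only if every test is passed at $\xi$.*

**Proof.** Apply Lemma 1 to the arc values $\max\{\rho_{ij},\ell_{ij}\}$. Consider a walk from $h$ to $h'$ with no reference criterion in its interior. Only its first and last arcs can have a nonzero $\ell$-value. Since $\rho_{ij}\rho_{jk}\le\rho_{ik}$ and $\ell_{hh}=\rho_{ii}=1$, its product is at most $m_{hh'}$.

A simple cycle avoiding $B$ and $W$ has product at most 1, because $K\ne\emptyset$. Cutting any other simple cycle at $B$ and $W$ bounds its product by $m_{BB}$, $m_{WW}$ or $m_{BW}m_{WB}$. Conversely, each of these numbers is at most the product along some closed walk. Feasibility is therefore equivalent to

$$m_{BB}\le1,\qquad m_{WW}\le1,\qquad m_{BW}m_{WB}\le1.$$

By (3), these are the three families of tests. □

### 3.2. Analytical solutions

For a test, abbreviate $a_\nu=a_{e_\nu}$ and $\delta_\nu=\delta_{e_\nu}$, and set

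$$Q_0=ca_1a_2-a_3a_4,\qquad Q_1=c(a_1\delta_2+a_2\delta_1)+a_3\delta_4+a_4\delta_3,\qquad Q_2=c\delta_1\delta_2-\delta_3\delta_4.$$

**Theorem 1.** *Suppose that model (2) is feasible.*

*(1) Its optimal value is attained and equals*

$$\xi^*=\max_{\text{tests with }Q_0>0}\ \frac{2Q_0}{Q_1+\sqrt{Q_1^2-4Q_0Q_2}}, \tag{5}$$

*where an empty maximum is 0.*

*(2) If $\xi^*>0$ and a test attains the maximum, then every optimal solution satisfies*

$$\tilde a_{e_\nu}=a_\nu-\delta_\nu\xi^*\ \ (\nu=1,2),\qquad \tilde a_{e_\nu}=a_\nu+\delta_\nu\xi^*\ \ (\nu=3,4). \tag{6}$$

**Proof.** (1) The left side of (4) minus the right side is continuous and nonincreasing in $\xi$, and it equals $Q_0$ at $\xi=0$. Thus a test with $Q_0\le0$ is always passed.

If $Q_0>0$, feasibility implies that this difference has a first zero $\theta>0$. The test is passed exactly when $\xi\ge\theta$. Both sides of (4) are positive at $\theta$, so the truncation in $a^-_{e_1}$ and $a^-_{e_2}$ is inactive on $[0,\theta]$. Hence $\theta$ is the least positive root of $Q_2\xi^2-Q_1\xi+Q_0$. Equivalently, $1/\theta$ is the largest root of $Q_0y^2-Q_1y+Q_2$, which gives the quotient in (5). The claim follows from Proposition 1.

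(2) Every $w\in K$ satisfies $c\,\tilde a_{e_1}\tilde a_{e_2}\le\tilde a_{e_3}\tilde a_{e_4}$. For the first two forms of test this says $\rho_{ij}\le w_i/w_j$. For the third it says $\rho_{ij}\rho_{kl}\le(w_i/w_j)(w_k/w_l)$. An optimal solution therefore satisfies

$$c\,a_{e_1}^-a_{e_2}^-\le c\,\tilde a_{e_1}\tilde a_{e_2}\le\tilde a_{e_3}\tilde a_{e_4}\le a_{e_3}^+a_{e_4}^+.$$

At $\xi^*$ the two ends are equal and positive, which forces (6). □

**Corollary 1.** *In the standard model, let the bounds be $w_i\ge w_j$ for $i\succeq j$, where $\succeq$ is a reflexive and transitive relation on the criteria other than $B$ and $W$. Then $\xi^*$ is the largest of 0 and the numbers*

$$\frac{a_{Bi}-a_{Bj}}2,\quad\frac{a_{jW}-a_{iW}}2,\quad\varphi(a_{Bi},a_{jW}),\quad-\varphi(a_{Bl},a_{kW}),\quad\frac{a_{Bi}a_{jW}-a_{Bl}a_{kW}}{a_{Bi}+a_{jW}+a_{Bl}+a_{kW}},$$

*taken over all $i\succeq j$ and $k\succeq l$.*

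**Proof.** Here $\rho_{ij}=1$ if $i\succeq j$ or $i=j$, and $\rho_{ij}=0$ otherwise. The first two forms of test give the first two terms. In the third form, a pair $(B,B)$ or $(W,W)$ contributes the single judgment $a_{BW}$. If $(k,l)$ is such a pair we obtain the third term, if $(i,j)$ is we obtain the fourth, and if neither is we obtain the fifth. If both are, then $Q_0=0$. □

When $\succeq$ is equality, this is the unconstrained solution recalled in Section 2.1. We next describe all optimal solutions. Evaluate (3) at $\xi^*$ and put

$$g_{ij}=\max\Big\{\rho_{ij},\ \max_{h,h'\in\{B,W\}}q_{ih}\,m_{hh'}\,p_{h'j}\Big\}. \tag{7}$$

**Theorem 2.** *If model (2) is feasible, its optimal solutions are the normalized positive vectors with $w_i\ge g_{ij}w_j$ for all $i,j$. Over this set, $\inf w_i/w_j=g_{ij}$. In particular, the range of $\tilde a_{BW}$ has endpoints $m_{BW}$ and $1/m_{WB}$. The interval weights are*

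$$\inf w_j=\Big(\sum_i\frac1{g_{ji}}\Big)^{-1},\qquad\sup w_j=\Big(\sum_ig_{ij}\Big)^{-1}, \tag{8}$$

*where the first expression is 0 if some $g_{ji}=0$.*

**Proof.** Consider a simple path from $i$ to $j$ in the network of Proposition 1 at level $\xi^*$. If it avoids $B$ and $W$, its product is at most $\rho_{ij}$. Otherwise, cut it at its first and last reference criteria $h$ and $h'$. The three parts, which may be empty, have products at most $q_{ih}$, $m_{hh'}$ and $p_{h'j}$. Conversely, every term in (7) is at most the product along a walk from $i$ to $j$. So $g_{ij}$ is the largest path product. The same argument gives $g_{BW}=m_{BW}$ and $g_{WB}=m_{WB}$. Lemma 1 now yields all claims except (8).

For (8), use $1/w_j=\sum_iw_i/w_j$ and $g_{ij}\le w_i/w_j\le1/g_{ji}$. The lower bounds are approached simultaneously, by Lemma 1. If all $g_{ji}>0$, the upper bounds are attained simultaneously by $w_i\propto1/g_{ji}$, which is optimal because $g_{jk}\ge g_{ji}g_{ik}$. If some $g_{ji}=0$, then $w_j\le w_j/w_i$ has infimum 0. □

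### 3.3. A secondary objective and the unique optimal solution

The secondary objective of [3] treats each criterion separately, which is not possible when bounds link the criteria. In the standard model, we instead list the $2n-3$ deviations in nonincreasing order and minimize this list lexicographically over the normalized vectors in $K$. The following procedure adapts the repeated optimization of [9].

**Step 1.** Compute $\xi^*$ by (5) for the current $a_e$ and $\delta_e$. If $\xi^*=0$, stop and return $w_j=a_{jW}/\sum_ia_{iW}$.

**Step 2.** Choose a maximizing test. *Freeze* its judgments by replacing $a_{e_\nu}$ with the value in (6) and setting $\delta_{e_\nu}=0$. Return to Step 1.

Each round might appear to introduce a new level of square roots. Part (2) of the next theorem shows that this does not happen.

**Theorem 3.** *Consider the standard model, and let $\mathbb F$ be the field generated by the original judgments and the $r_{ij}$.*

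*(1) There is a unique lexicographically optimal vector $w$. The procedure returns it after at most $2n-3$ executions of Step 2.*

*(2) The ratio $t=w_B/w_W$ has degree at most 2 over $\mathbb F$, and each $w_j/w_W$ has degree at most 2 over $\mathbb F(t)$.*

**Proof.** (1) A maximizing test is failed at 0 and passed at $\xi^*$, so it contains a judgment that is not yet frozen. This bounds the number of rounds. By Theorem 1(2), freezing retains all current optimal solutions, so the model stays feasible.

All currently feasible vectors have the same original deviations on the frozen judgments. Deleting common entries from two sorted lists does not change their lexicographic order. Hence every vector discarded in a round is strictly worse than a current optimal solution, which is retained. At termination, exactly one remaining vector has zero deviation on all unfrozen judgments, and it is strictly better than the other remaining vectors. By transitivity it is strictly better than every other vector.

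(2) Rescale so that $w_W=1$ and $w_B=t$. Join $i$ and $j$ whenever $w_i=r_{ij}w_j$, and call the connected components *blocks*. Ratios within a block belong to $\mathbb F$.

Multiply each block by a power of $\exp(s)$, with an exponent depending on the block. For small $|s|$ the vector stays in $K$. Each $\tilde a_e$ is constant or strictly monotone in $s$, and in the latter case we call $e$ *moving*. Let $\eta$ be the largest deviation of a moving judgment at $s=0$. Then:

(∗) If $\eta>0$, there are two moving judgments with deviation $\eta$ whose deviations change in opposite directions.

Indeed, otherwise a small $s$ of suitable sign would improve the sorted list.

First move a single block $Z$ containing neither $B$ nor $W$, and denote this largest deviation by $\eta_Z$. If $\eta_Z=0$, then $w_j=a_{jW}$ and $t=a_{Bj}a_{jW}$ for $j\in Z$. Otherwise (∗) gives $i,j\in Z$ for which one of the following holds.

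(a) The judgments $iW$ and $jW$ have residuals $\eta_Z$ and $-\eta_Z$. Then $w_i+w_j=a_{iW}+a_{jW}$, so $w_j\in\mathbb F$.

(b) The judgments $Bi$ and $Bj$ have residuals $\eta_Z$ and $-\eta_Z$. Then $t/w_i+t/w_j=a_{Bi}+a_{Bj}$, so $t/w_j\in\mathbb F$.

(c) The judgments $Bi$ and $jW$ have the same residual, $\eta_Z$ or $-\eta_Z$. Then

$$w_j^2-(a_{jW}-a_{Bi})w_j-(w_j/w_i)\,t=0,\qquad w_j/w_i\in\mathbb F.$$

In every case the weights in $Z$ have degree at most 2 over $\mathbb F(t)$. The weights in the blocks of $B$ and $W$ lie in $\mathbb F(t)$.

It remains to treat $t$, and we may assume $t\notin\mathbb F$. The sets

$$V_W=\{j:w_j\in\mathbb F\},\qquad V_B=\{j:t/w_j\in\mathbb F\}$$

are disjoint unions of blocks, containing $W$ and $B$ respectively. In any other block $Z$, we have $\eta_Z>0$ and neither (a) nor (b) occurs. Therefore (c) occurs, and all residuals of absolute value $\eta_Z$ in that block have the same sign.

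Now multiply $V_B$ by $\exp(2s)$, keep $V_W$ fixed, and multiply the other blocks by $\exp(s)$. All moving ratios increase with $s$. The judgment $BW$ moves and $t\ne a_{BW}$, so $\eta>0$. By (∗), both $\eta$ and $-\eta$ occur as residuals of moving judgments. A moving judgment with residual $\pm\eta$ is of one of three kinds.

- It is $Bj$ with $j\in V_W$. Then $t=w_j(a_{Bj}\pm\eta)$.
- It is $jW$ with $j\in V_B$. Then $t=(t/w_j)(a_{jW}\pm\eta)$.
- It belongs to another block $Z$. All judgments of $Z$ move, so $\eta_Z=\eta$. Then (c) gives $t=(w_i/w_j)(a_{Bi}\pm\eta)(a_{jW}\pm\eta)$, with the same sign.

Thus $t=P_+(\eta)=P_-(\eta)$ for polynomials $P_\pm$ of degree at most 2 over $\mathbb F$. All the factors above are positive, so $P_+'(\eta)>0>P_-'(\eta)$. Hence $P_+-P_-$ is a nonzero polynomial vanishing at $\eta$. Since $t\in\mathbb F(\eta)$, its degree is at most 2. □

### 3.4. The limits of analytical solutions

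We now ask which other statements can be added to ratio bounds. Let $D_s=\{v\in\mathbb R^s:v>0,\ \sum_iv_i<1\}$. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities.

**Definition 3.** A *statement type* is a semialgebraic set $S\subseteq D_s$ that equals the closure in $D_s$ of its interior. An *$S$-instance* is a standard model (2), with $n>s$ and real judgments $1\le a_e\le a_{BW}$, together with finitely many constraints $(w_{i_1},\dots,w_{i_s})\in S$, each on distinct criteria.

The type $S$ is *solvable* if there is a finite set $\Gamma\subset\mathbb R$ with the following property. The optimal value (infimum) of every feasible $S$-instance lies in a radical extension of the field generated by $\Gamma$, the judgments and the $r_{ij}$.

The set $\Gamma$ allows a formula to contain constants that depend on $S$. We call $S$ *scale-invariant* if $v\in S$ and $\mu v\in D_s$ imply $\mu v\in S$.

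The *degree* of a real analytic function $z$ on an interval is the least total degree of a nonzero real polynomial $P$ with $P(\tau,z(\tau))\equiv0$. We use the uniform position theorem in the following form ([13, p. 111], with the identification of monodromy and Galois groups in [14]). If $P$ is irreducible over $\mathbb C$ of total degree $d\geq2$, then $P(\tau,X-Y\tau)$ has Galois group $S_d$, the full symmetric group, over $\mathbb C(X,Y)$.

**Lemma 2.** *Let $z$ have finite degree $d\ge5$, attained by $P$. Let $\mathbb F\subset\mathbb R$ be a countable field containing the coefficients of $P$, and let $\alpha,\beta\in\mathbb R$ be algebraically independent over $\mathbb F$. Then no solution of $z(\tau)=\alpha\pm\beta\tau$ lies in a radical extension of $\mathbb F(\alpha,\beta)$.*

**Proof.** If $P$ factored over $\mathbb C$, one factor would vanish on the graph of $z$, by analyticity. Its real or imaginary part would contradict the minimality of $d$. So $P(\tau,X-Y\tau)$ has Galois group $S_d$ over $\mathbb C(X,Y)$, and hence over $\mathbb F(X,Y)\cong\mathbb F(\alpha,\beta)$. Thus $P(\tau,\alpha\pm\beta\tau)$ is irreducible with an unsolvable Galois group. □

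Because $\mathbb F$ is countable, such pairs $(\alpha,\beta)$ are dense in $\mathbb R^2$. Below, to *tie* two criteria means to fix their ratio by two ratio bounds.

**Proposition 2.** *A statement type that is not scale-invariant is not solvable.*

**Proof.** Fix a finite set $\Gamma$. Some ray from the origin meets both $S$ and the open set $D_s\setminus S$. After a small change of the ray, it also meets the interior of $S$. Its intersection with $S$ is a finite union of intervals and points, closed in $D_s$. An endpoint of a nondegenerate interval gives $v\in D_s$ and $\sigma\in\{1,-1\}$ such that, for $\mu$ near 1,

$$\mu v\in S\iff\sigma(1-\mu)\ge0.$$

Take $s$ criteria tied in the proportions $v$, and impose the statement on them. Let $B$ be the one with the largest coordinate, $v_B$. Let $U$ be the sum of $w_j/w_B$ over all further criteria, and put $L=(1-\sum_iv_i)/v_B$. The normalized weights of the $s$ criteria are $v/(1+v_B(U-L))$. For $U$ near $L$, the statement therefore reads $\sigma(U-L)\ge0$.

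Choose distinct $x_0,\dots,x_M\in(1,3/2)$ and $r\in(1,4/3)$, and put

$$t=\frac{1+(1+r)x_0+x_1+\dots+x_M}{L},\qquad b_k=\frac t{x_k}.$$

Take $M\ge5$ so large that $t>\max\{4,\ v_B/\min_iv_i\}$. The further criteria are:

- the worst criterion, tied by $w_B=tw_W$;
- $M+1$ criteria with $w_j/w_B=u_k$, where ratio bounds confine $u_k$ to a small interval around $1/b_k$, for $k=0,\dots,M$;
- one criterion tied so that $w_j/w_B=ru_0$.

Let the judgments be the exact ratios at the point $u_k=1/b_k$. They lie in $[1,t]$, and $U=L$ at this point.

The criterion $u_k$ has deviations $|1/u_k-b_k|$ and $(tu_k/b_k)|1/u_k-b_k|$. The deviations of the last criterion are $|1/u_0-b_0|$ multiplied by $1/r$ and by $tru_0/b_0$. For small intervals all three multipliers are below 1, because $tu_k<2$, $tru_0<2$ and $b_k>2$. The remaining deviations vanish. Hence the objective is $\max_k|1/u_k-b_k|$.

Now change $b_0$ and $r$ slightly, updating the tie and the judgments that depend on them, so that $\sigma(U-L)<0$ at $u_k=1/b_k$. Keep all other data fixed. At a small level $\xi$, the quantity $\sigma U$ is largest at $u_k=1/(b_k-\sigma\xi)$. So $\xi^*$ is the small positive solution of $U=L$ at this point, that is,

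$$z(\xi):=\Big(L-\frac1t-\sum_{k=1}^M\frac1{b_k-\sigma\xi}\Big)^{-1}=\alpha-\sigma\beta\xi,\qquad\alpha=\frac{b_0}{1+r},\quad\beta=\frac1{1+r}.$$

The rational function $z$ has $M$ distinct zeros, so its degree is at least 5. The permitted pairs $(\alpha,\beta)$ contain a nonempty open set. Choose one that is algebraically independent over the field $\mathbb F$ generated by $\Gamma$, the fixed data and the coefficients of a minimal polynomial of $z$. All data then lie in $\mathbb F(\alpha,\beta)$, and Lemma 2 applies. □

For a scale-invariant type, we first extract a relation among three variables. We use standard facts on Nash functions and manifolds, that is, those that are analytic and semialgebraic [15, Chapters 2, 8 and 9]. Nash functions are algebraic, and they are closed under composition and under taking implicit functions. Every semialgebraic set is a finite disjoint union of connected Nash manifolds, called strata, such that the closure of a stratum meets only those other strata that have smaller dimension.

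**Lemma 3.** *Let $S$ be a scale-invariant statement type, and suppose that the cone $\hat S=\{\mu v:\mu>0,\ v\in S\}$ is not a finite union of ratio cones. After a permutation of coordinates, there are $v>0$, a sign $\sigma$, a compact interval $I\subset(0,\infty)$ around 1 and a Nash function $f:I^2\to I$ such that, on $I^3$,*

$$(y_1v_1,\ y_2v_2,\ y_3v_3,\dots,y_3v_s)\in\hat S\iff\sigma y_3\le\sigma f(y_1,y_2). \tag{9}$$

*Moreover, $f$ increases in both arguments and $f(y,y)=y$. Its partial derivatives at $(1,1)$ are $\lambda$ and $1-\lambda$, with $0<\lambda<1$.*

**Proof.** Stratify the boundary of $\hat S$ in the open positive orthant. Near a point $v$ of a stratum of dimension $s-1$, the boundary coincides with that stratum. Since $\hat S$ is the closure of its interior, exactly one side belongs to $\hat S$. So locally $\hat S=\{G\ge0\}$ for a Nash function $G$ with nonzero gradient. The boundary is a cone, so the numbers $\pi_i=v_i\,\partial_iG(v)$ sum to zero.

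Suppose that exactly two of them are nonzero at every such point. Their indices $i,j$ are locally constant, and hence constant on each stratum. The normal is then proportional to the gradient of $\log(v_i/v_j)$, so the stratum lies in a hyperplane $v_i=rv_j$. These finitely many hyperplanes cut the orthant into open convex cells. Within a cell the boundary has dimension at most $s-2$ and does not disconnect the cell. Thus $\hat S$ is a union of closures of cells. These closures are ratio cones, contrary to the hypothesis.

Hence at some $v$ at least three $\pi_i$ are nonzero. Two of them, say $\pi_1$ and $\pi_2$, have the same sign $\sigma$. The function $G(y_1v_1,y_2v_2,y_3v_3,\dots,y_3v_s)$ vanishes on the diagonal and has gradient $(\pi_1,\pi_2,-\pi_1-\pi_2)$ at $(1,1,1)$. The implicit function theorem gives (9), with $\lambda=\pi_1/(\pi_1+\pi_2)$. For small $I$ the function $f$ is increasing, and $f(y,y)=y$ then implies $f(I^2)\subseteq I$. □

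Next we compose copies of $f$ to obtain a function of large degree. Let $\psi(y)=f(y,1)$, and let $\psi^N$ be its $N$th iterate. For $y\in I^{15}$, define

$$Y_0=1,\qquad Y_k=f\big(Y_{k-1},\psi^N(y_k)\big)\quad(1\le k\le15),\qquad H_N(y)=Y_{15}. \tag{10}$$

**Lemma 4.** *There are $\omega\in\{1,-1\}$, numbers $\varepsilon_1,\dots,\varepsilon_{15}>1$ and $N\ge1$ such that*

$$z_N(\tau)=H_N\big(y_1(\tau),\dots,y_{15}(\tau)\big),\qquad y_k(\tau)=(1+\omega\sigma\varepsilon_k\tau)^\omega,$$

*has finite degree at least 5 near $\tau=0$.*

**Proof.** The degree is finite because $z_N$ is a Nash function. We have $\psi(1)=1$ and $\psi'(1)=\lambda\in(0,1)$. By Koenigs' theorem [16, Theorem 8.2], the functions $\lambda^{-N}(\psi^N(y)-1)$ converge near 1 to an analytic function $\kappa$ with $\kappa(1)=0$ and $\kappa'(1)=1$.

A nonconstant function cannot be a polynomial both in $y$ and in $1/y$. We can therefore choose $\omega$ so that

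$$\chi(\tau)=\kappa\big((1+\omega\sigma\tau)^\omega\big)=\sum_{d\ge1}\chi_d\tau^d$$

is not a polynomial. Choose $\varepsilon_k>1$ algebraically independent over $\mathbb Q(\lambda,\chi_1,\chi_2,\dots)$. Linearizing the recursion (10) at the point where all values equal 1 gives, on a fixed interval around 0,

$$\lambda^{-N}(z_N(\tau)-1)\longrightarrow\zeta(\tau)=\sum_{k=1}^{15}\gamma_k\,\chi(\varepsilon_k\tau),\qquad\gamma_k=(1-\lambda)\lambda^{15-k}.$$

Suppose that every $z_N$ has degree at most 4. Then so does every $\lambda^{-N}(z_N-1)$. Normalize the corresponding polynomials to have coefficient vectors of length 1, and pass to a convergent subsequence. The limit is a nonzero polynomial $P$ of total degree at most 4 with $P(\tau,\zeta(\tau))\equiv0$.

Scale $P$ so that one of its 15 coefficients is 1. The coefficients then generate a field $\mathbb L$ of transcendence degree at most 14. The automorphisms of $\mathbb C$ over $\mathbb L$ permute the finitely many power-series roots of $P$. Each Taylor coefficient of $\zeta$ thus has a finite orbit and is algebraic over $\mathbb L$.

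On the other hand, choose $d_1<\dots<d_{15}$ with $\chi_{d_i}\ne0$. The corresponding Taylor coefficients of $\zeta$ are $\chi_{d_i}\sum_k\gamma_k\varepsilon_k^{d_i}$. The Jacobian $\det(d_i\gamma_kX_k^{d_i-1})$ is a nonzero polynomial, since different permutations contribute different monomials. By the choice of the $\varepsilon_k$, these 15 coefficients are algebraically independent, a contradiction. □

**Proposition 3.** *A statement type satisfying the hypotheses of Lemma 3 is not solvable.*

**Proof.** Fix a finite set $\Gamma$, and take $z=z_N$ from Lemma 4. We construct an auxiliary problem and then realize it as an $S$-instance.

Introduce a variable in $I$ for each input $y_k$ and for the result of each application of $f$ in (10), including those within $\psi^N$. Add one variable fixed at 1. Replace each equation $y''=f(y,y')$ by $\sigma y''\le\sigma f(y,y')$, and call the final variable $y_{\rm out}$. By monotonicity, $\sigma y_{\rm out}\le\sigma H_N(y_1,\dots,y_{15})$, and equality can be attained. Under these constraints, minimize

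$$\Phi=\max\Big\{\max_k\frac{|y_k^\omega-1|}{\varepsilon_k},\ \frac{|y_{\rm out}-\alpha|}{\beta}\Big\},$$

where $2<\beta<3$ and $\sigma(\alpha-1)$ is small and positive.

For small $\tau\geq0$, the inequality $\Phi\le\tau$ implies $\sigma y_k\le\sigma y_k(\tau)$, and hence $\sigma z(\tau)+\beta\tau\ge\sigma\alpha$. The left side increases from $\sigma$ with slope at least 2. So there is a small $\tau^*>0$ with

$$z(\tau^*)=\alpha-\sigma\beta\tau^*, \tag{11}$$

and $\Phi\ge\tau^*$ at every feasible point. Taking $y_k=y_k(\tau^*)$ and equality in all the relations shows that $\min\Phi=\tau^*$.

Let $\mathbb F$ be generated by $\Gamma$, the $v_i$, the $\varepsilon_k$, the endpoints of $I$ and the coefficients of a minimal polynomial of $z$. Choose $\alpha,\beta$ algebraically independent over $\mathbb F$.

Let $T$ be a large integer. Tie $w_B=T^2w_W$ and set $a_{BW}=T^2$. Every other criterion will satisfy $w_j/w_W=c_jy$ for one auxiliary variable $y$. Criteria sharing a variable are tied, and the conditions $y\in I$ and $y=1$ are ratio bounds relative to $W$. We use the following criteria.

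- For each variable, one criterion with $c_j=T$.
- For each relation $\sigma y''\le\sigma f(y,y')$, $s$ new criteria with $c_j=Tv_1,\dots,Tv_s$ and variables $y,y',y'',\dots,y''$. By (9) and scale invariance, one statement of type $S$ enforces the relation.
- For each input $y_k$, one criterion with $c_j=T^2/\varepsilon_k$ if $\omega=1$, and $c_j=\varepsilon_k$ if $\omega=-1$.
- For $y_{\rm out}$, one criterion with $c_j=T^2/\beta$.

Put $\alpha_j=\alpha$ for the last criterion and $\alpha_j=1$ otherwise. Set $a_{jW}=c_j\alpha_j$ and $a_{Bj}=T^2/(c_j\alpha_j)$. For large $T$ all judgments lie in $[1,T^2]$. The two deviations of criterion $j$ are

$$c_j\,|y-\alpha_j|\qquad\text{and}\qquad\frac{T^2}{c_j}\,\Big|\frac1y-\frac1{\alpha_j}\Big|.$$

The last two groups of criteria supply exactly the terms of $T^2\Phi$. Every other deviation is $O(T)$, uniformly on the feasible set. Since $\Phi\ge\tau^*>0$, the objective equals $T^2\Phi$ for large $T$, and so $\xi^*=T^2\tau^*$. All data lie in $\mathbb F(\alpha,\beta)$. Equation (11) and Lemma 2 complete the proof. □

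Combining Theorem 1 with Propositions 2 and 3 gives the classification.

**Theorem 4.** *A statement type $S$, in the sense of Definition 3, is solvable if and only if it is the intersection of $D_s$ with a finite union of ratio cones. In that case, the optimal value of every feasible $S$-instance has degree at most 2 over the field generated by the data and the coefficients of those cones.*

**Proof.** Suppose that $S$ has this form. Selecting one cone for each statement writes the feasible set as a finite union of normalized ratio cones. The optimal value is the least of the values (5) over the nonempty ones. If $S$ does not have this form, Proposition 2 or Proposition 3 applies. □

Thus rankings, rankings with multiples and disjunctions such as "criterion 1 is at least as important as one of criteria 2 and 3" are solvable. For $0<c<1$, none of the types

$$w_i\ge c,\qquad w_i\le c,\qquad w_i-w_j\ge c,\qquad w_i+w_j\ge w_k,\qquad w_i-w_j\ge w_k-w_l,\qquad \frac{w_i}{w_j}\ge \frac{w_k}{w_l}$$

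is solvable, because their boundaries do not lie in finitely many hyperplanes of the form $v_i=rv_j$.

## 4. Example validation

### 4.1. Numerical examples

**Example 1.** Take the car purchase data of [2] and [3, Example 6]: $B=2$, $W=5$, $A_B=(2,1,4,3,8)$ and $A_W=(4,8,4,2,1)$. Without bounds, $\xi^*=1$. Suppose that the buyer also requires $w_4\ge1.5w_3$.

The maximizing test is $1.5(4-\xi)\le2+\xi$, so $\xi^*=1.6$, $\tilde a_{35}=2.4$ and $\tilde a_{45}=3.6$. The ratio $\tilde a_{BW}$ is no longer unique and ranges over $[6.4,9.6]$. The next three rounds of the procedure have optimal values $14/23$, $19/46$ and $\sqrt{221/23}-3$. The unique solution is proportional to

$$\big(1+\sqrt{221/23},\ \ 198/23,\ \ 2.4,\ \ 3.6,\ \ 1\big).$$

**Table 1.** Interval weights (8) and the unique solution for Example 1.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ |
|---|---|---|---|---|---|
| Lower bound | 0.1330 | 0.3368 | 0.1081 | 0.1622 | 0.0450 |
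| Upper bound | 0.2947 | 0.4983 | 0.1519 | 0.2278 | 0.0633 |
| Unique solution | 0.2080 | 0.4368 | 0.1218 | 0.1827 | 0.0507 |

In the remaining examples, $B=1$ and $W=n$.

**Example 2.** Let $A_B=(1,5,3,3,1,9)$ and $A_W=(9,3,5,1,3,1)$. Without bounds, $\xi^*=1$. With $w_2\ge w_3$ and $w_4\ge w_5$, Corollary 1 gives

$$\xi^*=\frac{a_{B2}a_{3W}-a_{B5}a_{4W}}{a_{B2}+a_{3W}+a_{B5}+a_{4W}}=\frac{25-1}{12}=2,$$

attained at $w=(9,3,3,3,3,1)/22$. Here the optimal value is determined by four different criteria.

**Example 3.** Let $A_B=(1,2,9,9)$ and $A_W=(9,2,1,1)$, with no bounds. The lexicographic solution has

$$t=\frac{23-3\sqrt5}2,\qquad\frac{w_3}{w_4}=\sqrt{\frac{55-3\sqrt5}2}-4\approx0.9138.$$

The radicand has norm 745 over $\mathbb Q$, which is not a square. So both degree bounds in Theorem 3 are attained. This solution also places criterion 3 below the worst criterion. Adding $w_3\ge w_4$ gives $w_3=w_4$, with the same $\xi^*=(3\sqrt5-5)/2$.

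**Example 4.** The instances in Section 3.4 use real judgments and auxiliary ratio bounds. The obstruction can also arise without either. Let $A_B=(1,2,3,4,5,6)$ and $A_W=(6,3,2,2,1,1)$, and require only $w_1\ge1/2$.

At level $\xi$ we have $w_j/w_1\ge1/(j+\xi)$ for $j\ge2$, so $\sum_{j=2}^61/(j+\xi)\le1$. Equality holds at $\xi\approx1.3905$. The weights with $w_j/w_1=1/(j+\xi)$ then have deviations below 1 on the judgments $jW$ for $2\le j\le5$. Hence this root is $\xi^*$, and $y=\xi^*+4$ satisfies

$$y^5-5y^4-5y^3+15y^2+4y-4=0.$$

Modulo 5 this is the irreducible polynomial $y^5-y+1$. Modulo 3 it is $(y-1)(y+1)(y^3+y^2+2y+1)$, with an irreducible cubic factor. By Dedekind's theorem the Galois group contains a 5-cycle and a 3-cycle, and therefore the alternating group $A_5$. So $\xi^*$ cannot be expressed by radicals over $\mathbb Q$. Neither can any optimal weight vector, since $\xi^*$ is one of its deviations.

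### 4.2. Comparative analysis and discussion

**Table 2.** Comparison with existing min–max models.

| Study | Comparisons | Error | Prior information | Solution |
|---|---|---|---|---|
| Wu et al. [3] | Best–worst, 1–9 scale | Absolute | $w_W\le w_j\le w_B$ | Closed form |
| Ratandhara and Kumar [4] | Best–worst, any scale | Absolute | Ties among best or worst criteria | Closed form |
| Anholcer and Fülöp [9] | Complete matrix | Absolute | None | Numerical |
| Krivulin [10] | Complete matrices | Logarithmic | Ratio bounds | Closed form |
| This study | Best–worst, any scale | Absolute | Any feasible ratio bounds | Closed form |

Three points complement Table 2.

- Ratio bounds create cycles of arbitrary length, but a simple cycle passes through each reference criterion at most once. It therefore contains at most four judgments, and its equation remains at most quadratic.
- The secondary objective of [3] relies on a unique $\tilde a_{BW}$ and on the independence of the other criteria. Theorem 3 needs neither property and uses no deeper square roots.
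- Theorem 4 concerns exact formulas and does not prevent numerical solution. For linear statements, feasibility at a given $\xi$ is still a system of linear inequalities.

## 5. Conclusions and future studies

We have extended the analytical solution of the nonlinear BWM to arbitrary feasible systems of ratio bounds. The optimal value, the optimal set and the interval weights are explicit, and the lexicographic solution of the standard model needs at most two levels of square roots. Among semialgebraic statement types that equal the closure of their interior, finite disjunctions of such systems are the only ones that can be added to ratio bounds while retaining a general solution by radicals.

Two questions remain. Theorem 4 does not cover types with lower-dimensional parts, such as the equation $w_i+w_j=w_k$. It also allows real judgments of any size. Example 4 shows that the obstruction occurs on the 1–9 scale, but we have not classified the statement types for that fixed scale.
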